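# Sharp Complexity of a Spectral Conjugate Gradient Method with Random Wolfe Steps on Quadratics with One Large Eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral conjugate descent (SCD) method of Liu and Jiang is studied on strictly convex quadratics, with step-sizes drawn independently and uniformly from a strong Wolfe interval that is symmetric about the exact step. Suppose that all eigenvalues but the largest lie within a fixed ratio, and that the condition number $\kappa$ is large. We prove that the worst-case expected number of iterations needed to halve the objective gap has exact order $(\ln\kappa)^{-1/4}\exp\sqrt{2\ln 2\,\ln\kappa}$. This covers all ill-conditioned problems in two variables. Two examples show how far this subpolynomial bound extends. A fixed positive power of $\kappa$ can be necessary in three variables. It can also be necessary in two variables if the spectral correction is damped by any fixed factor.

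## 1. Introduction

Ill-conditioned minimization problems often have an isolated large curvature, for instance when a constraint is replaced by a penalty term. With exact line searches, conjugate gradient methods are almost unaffected by it. The purpose of this paper is to determine what it costs a spectral conjugate gradient method whose line search is inexact.

We consider the problem

$$\min_{x\in R^n} f(x)=\tfrac12x^TAx, \tag{1.1}$$

where $A$ is symmetric positive definite with condition number $\kappa$. A conjugate gradient method generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k, \tag{1.2}$$

where $g_k=\nabla f(x_k)$. Classical choices of $\beta_{k+1}$ include the Fletcher–Reeves (FR) [1], conjugate descent (CD) [2] and Dai–Yuan [3] formulas. The step-size is commonly required to satisfy the strong Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le-\sigma g_k^Td_k,\qquad 0<\delta<\sigma<1. \tag{1.3}$$

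Spectral methods go back to Barzilai and Borwein [4], who analyzed quadratics in two variables. Birgin and Martínez [5] combined a scaled gradient with (1.2), and Zhang et al. [6] chose the scaling so as to guarantee descent. Liu and Jiang [7] added a restart after every step that passes the minimizer on the line. With $l_k=g_{k+1}^Td_k/g_k^Td_k$, their SCD direction is

$$d_{k+1}=-(1-l_k)g_{k+1}+\beta_{k+1}d_k,\qquad 
\beta_{k+1}=\begin{cases}-\|g_{k+1}\|^2/g_k^Td_k,& l_k\ge0,\\ 0,& l_k<0.\end{cases} \tag{1.4}$$

They proved that $\liminf\|g_k\|=0$ under (1.3) for functions with a Lipschitz gradient and a bounded level set. They gave no rate.

Rates are known for several related methods. With exact searches, steepest descent needs order $\kappa$ iterations in the worst case [8], whereas restarted conjugate gradients remove the effect of a few large eigenvalues [9]. Lenard [10] gave accuracy conditions on the search under which restarted methods keep $n$-step quadratic convergence. Das Gupta et al. [11] obtained worst-case bounds for the FR and Polak–Ribière–Polyak methods with exact searches. Karimi and Vavasis [12] obtained a $\sqrt\kappa$ bound for a hybrid method on smooth strongly convex functions. Random step-sizes were studied for the gradient method by Raydan and Svaiter [13], whose random relaxation is the model for our line search, and by Kalousek [14]. These results do not give the complexity of (1.4) when the search errors keep a fixed size, and we know of no published result that does.

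In this paper the errors $l_k$ are independent and identically distributed, with $q=P(l_k\ge0)\in(0,1)$. When the eigenvalues other than the largest lie within a fixed ratio, we prove matching upper and lower bounds of order

$$\Phi(\kappa)=(\ln\kappa)^{-1/4}\exp\sqrt{2\ln(1/q)\ln\kappa}. \tag{1.5}$$

This order comes from both features of (1.4). Suppose that one step has a small error $\zeta$. The factor $1-l_k$ then makes the component of the direction along the top eigenvector shrink by a factor $O(\zeta)$ at each later step, even if those steps are inaccurate. A restart ends the process. A run of $j$ such steps has probability about $\zeta q^j$ and is useful when $\zeta^{2j}\approx1/\kappa$. Optimizing suggests (1.5), and our lower bound shows that no other sequence of errors contributes more.

Section 2 proves the two bounds. Section 3 gives two examples with polynomial lower bounds.

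## 2. Complexity Analysis

For (1.1), the step-size is $1-l_k$ times the exact one, and (1.3) is equivalent to

$$l_k\in I=[-\min\{\sigma,1-2\delta\},\ \sigma].$$

**Assumption 2.1.** (i) The dimension is $n\ge2$, and $A$ has eigenvalues $0<\lambda_1\le\dots\le\lambda_{n-1}<\lambda_n$. We put $\Gamma=\lambda_n/\lambda_{n-1}$ and $K=\lambda_{n-1}/\lambda_1$, so that $\kappa=K\Gamma$.

(ii) We have $\delta<1/2$. The $l_k$ are independent, with a common density on $I$ that lies between two positive constants.

The experiments in [7] use $\delta=0.01$ and $\sigma=0.1$. With these values, a uniformly chosen strong Wolfe step satisfies (ii) with $q=1/2$.

**Algorithm 2.2** (SCD method with random steps).

*Step 1.* Choose $x_1\ne0$, and set $d_1=-g_1$ and $k=1$.

*Step 2.* Draw $l_k$, and set $\alpha_k=-(1-l_k)g_k^Td_k/d_k^TAd_k$ and $x_{k+1}=x_k+\alpha_kd_k$.

*Step 3.* Form $d_{k+1}$ by (1.4), increase $k$ by one, and return to Step 2.

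Let $T(\varepsilon)$ be the number of steps until $f(x_k)\le\varepsilon f(x_1)$. Positive constants $c,C$ may change from line to line and depend only on $\delta$, $\sigma$ and the density. We always take $\Gamma$ sufficiently large, and $o(1)$ refers to $\Gamma\to\infty$.

After a rotation and a scaling, $A$ is diagonal and $\lambda_n=1$. A bar denotes the first $n-1$ coordinates. Using the normalization of the direction that underlies the proofs in [3, 7], write

$$g=(\bar g,\gamma),\qquad v=\frac{d}{g^Td}=(\bar v,y),\qquad \bar f=\tfrac12\bar g^T\bar A^{-1}\bar g .$$

A *cycle* begins at $x_1$ or at a restart, and ends with the next step that has $l<0$. From now on subscripts count steps within a cycle. Its steps are $0,\dots,s-1$, and $g_s$ begins the next cycle. Cycle lengths are independent and geometric. By homogeneity, we normalize $\|\bar g_0\|=1$ when discussing a single cycle.

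A prime denotes the value after the current step, and $\theta=1-l\in[1-\sigma,2]$. Define

$$\begin{gathered}
w_0=\|g_0\|^{-2},\qquad w'=\frac{\theta}{\|g'\|^2},\qquad t_j=\sum_{i\le j}w_i,\qquad h=\frac{t}{v^TAv},\\
a=\gamma y,\qquad b=\frac{\bar v^T\bar A\bar v}{v^TAv},\qquad X=\gamma'y,\qquad G=\|\bar g'\|^2 .
\end{gathered} \tag{2.1}$$

**Lemma 2.3.** *Every step satisfies*

$$g'=g-\frac{\theta Av}{v^TAv},\qquad f-f'=\frac{1-l^2}{2v^TAv},\qquad X=a-\theta(1-b). \tag{2.2}$$

*Within a cycle, $v_j=\sum_{i\le j}w_ig_i$ and $y^2\le2t$. If $a\neq0$ and $l\ge0$, then*

$$a'=a+\theta b-\frac{\theta G}{G+\gamma'^2},\qquad 
\frac{y'}{y}=\frac{a'}{X}=\frac{N(\theta)}{X^2+Gy^2},\qquad N(\theta)=Gy^2+X(a+\theta b). \tag{2.3}$$

*The $i$th coordinate satisfies $g_j^{(i)}=\chi g_0^{(i)}$ with*

$$1-2\lambda_i\sum_{k<j}h_k\le\chi\le1, \tag{2.4}$$

*provided that the left side is nonnegative. Finally,*

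$$|\gamma'|\le\Big(1+\frac2{|a|}\Big)|\gamma|,\qquad 
h_j\le\frac2{a_j^2}\sum_{i\le j}\frac{\gamma_j^2}{\gamma_i^2}\le(j+1)\prod_{i\le j}\Big(1+\frac2{|a_i|}\Big)^2 . \tag{2.5}$$

*Proof.* Step 2 gives (2.2). If $l\ge0$, then (1.4) gives $g'^Td'=-\|g'\|^2$, so $v'=v+w'g'$. The last coordinate of this identity gives (2.3). Since $g'^Tv=l$, we have $\|v'\|^2=\|v\|^2+(1+l)w'$, and hence $y^2\le2t$.

Inequality (2.4) follows by induction, because $v_k^{(i)}$ lies between $0$ and $t_kg_0^{(i)}$. For (2.5), use $\gamma'/\gamma=X/a$, $h\le t/y^2$ and $w_i\le2/\gamma_i^2$. □

If $\gamma$ and $\bar g$ are nonzero initially, then $\gamma$, $y$ and $\bar g$ remain nonzero almost surely. Indeed, their updates have numerators that are polynomial in $\theta$ and nonzero at $\theta=0$.

**Lemma 2.4.** *Let $\xi_j\ge0$ be determined by the errors up to $l_j$, and suppose that $P(\xi_j>u\mid\text{past})\le Ce^{-cu}$. Let $\Sigma$ be the sum of the $\xi_j$ from a stopping time to the end of its cycle. Then, for all sufficiently small $p>0$,*

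$$E(e^{p\Sigma}\mid\text{past})\le1+Cp .$$

*This applies to $\xi=\ln^+(F/F')$ when $F$ is $\bar f^{1/2}$ or the modulus of a nonzero coordinate of $g$.*

*Proof.* Conditionally on the past, $E(e^{p\xi};l\ge0)\le q+Cp$ and $E(e^{p\xi};l<0)\le1-q+Cp$. Summing over the remaining length gives the bound $(1-q+Cp)/(1-q-Cp)$.

For the stated choices of $F$, (2.2) and the Cauchy–Schwarz inequality give $F'/F\ge|1-\theta z|$, where $z$ is known before the step. For $r\le1/2$, the event $|1-\theta z|\le r$ requires $|z|\ge1/4$. Its probability is therefore at most $Cr$. □

We next separate the steps that barely change $\bar g$. Put

$$\begin{gathered}
S=\sqrt{\ln\Gamma},\qquad Q=\ln(1/q),\qquad \rho=1/\Phi(\Gamma)=\sqrt S\,e^{-\sqrt{2Q}S},\\
\eta=\rho^3,\qquad H=\eta^2\Gamma,\qquad M=\lceil S^3\rceil,\qquad \tau=(1-\sigma)^2/100,\qquad c_0=(1-\sigma)/2 .
\end{gathered}$$

Step $j$ of a cycle is *calm* if $j<S^2$ and $h_0,\dots,h_j\le H$. Let $m$ be the first step that is not calm, with $m=\infty$ if there is none. The cycle is *deep* if $m<\infty$, and calm otherwise.

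By (2.4), the calm steps of a cycle multiply each coordinate of $\bar g$ by $1-O(S^2\eta^2)$. At such a step $b\le th/\Gamma\le\eta^2t$. Since $1-a=\bar g^T\bar v$, every calm step satisfies

$$G=1-O(\eta),\quad b=O(\eta),\quad t=O(S^2),\quad 1-a=t(1+o(1)),\quad X=l-t(1+o(1)). \tag{2.6}$$

The estimates for $t$ and $a$ also hold at step $m$. At a calm step, $X$ is affine in $l$ with slope $1-b$, so its conditional density is bounded. Moreover,

$$t\le\tau\ \Longrightarrow\ |\gamma'|\le e^{-c}|\gamma|,\qquad\quad |a|\le2\tau\ \Longrightarrow\ |X|\ge c_0 . \tag{2.7}$$

If a calm step causes a restart, then

$$|X|\ge\frac t2\ge\frac{y^2}4,\qquad a'=\frac{X^2}{X^2+Gy^2}\ge\frac{|X|}{|X|+4}. \tag{2.8}$$

For every $\zeta>0$, a calm step thus causes a restart with $a'\le\zeta$ with probability at most $C\zeta$.

A *block* begins at the start of a cycle with $a_0>\tau$ and $\bar g_0\ne0$. It ends after its first deep cycle, or at the first restart with $a>\tau$ after at least $M$ cycles, whichever comes first. A calm cycle with $a_0\le\tau$ has $t\ge1-\tau$, so by (2.8) it ends with $a'>\tau$. A block therefore has at most $M+1$ cycles. Probabilities for a block are conditional on its starting point.

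For a cycle in a block, let $\nu$ be the first index $j\le\min\{m,s-1\}$ with $a_j\le\tau$. If $|a_\nu|\le\tau$ and $\nu<\min\{m,s-1\}$, put $Z=\min\{|a_\nu|,|a_{\nu+1}|\}$. Otherwise put $Z=|a_\nu|$. If $\nu$ does not exist, put $Z=1$. The next lemma shows that only these two indices can make $|a|$ very small.

**Lemma 2.5.** *Let $\sqrt\eta\le\zeta\le\tau$. Each cycle of a block has the following properties.*

(i) *If $Z>\zeta$, then $|a_j|\ge\zeta/2$ for all $j\le\min\{m,s-1\}$.*

(ii) *$P(Z\le\zeta,\ s\ge\nu+i)\le C\zeta q^i$ for all $i\ge1$.*

*Proof.* (i) By (2.3), the total increase of $a$ over the calm steps is $O(S^2\eta)=o(\zeta)$. Thus $a$ remains below $-\zeta/2$ once it is below $-\zeta$.

The remaining case is $\zeta<a_\nu\le\tau$ and $\alpha:=a_{\nu+1}>\zeta$. Here (2.3) gives $|\gamma_{\nu+1}|\ge1$ and $\alpha\le\tau+o(1)$. While $a_j\in[\alpha/2,3\alpha/2]$, (2.7) gives $|\gamma_{j+1}|\ge|\gamma_j|/r$, where $r=3\alpha/(1-\sigma)$. The total subsequent decrease of $a$ is therefore at most $2\sum_{i\ge1}r^{2i}\le0.3\alpha$. By induction, $a_j$ stays in that interval.

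(ii) We may assume that $\zeta$ is less than a small constant. For a calm step with $l\ge0$ and $|a|\le1$, (2.3) and (2.6) give

$$a'=\frac{X(y^2+aX)}{X^2+y^2}+O(\eta).$$

If $|a'|\le\zeta$ and $|X|\ge4\zeta$, then $|y^2+aX|\le2\zeta|X|+2\zeta y^2/|X|$. This first implies $y^2\le4|X|$. Since $|X|\le3$, we obtain

$$|a'|\le\zeta\quad\Longrightarrow\quad |X|\le4\zeta\ \ \text{or}\ \ |y^2+aX|\le14\zeta . \tag{2.9}$$

This event has conditional probability at most $C\zeta/|a|$.

Now fix a calm step that might lead to index $\nu$. To do so, it must either have $a>\tau$ or end the preceding cycle. By (2.8) and (2.9), it leads to $\nu$ with $|a'|\le28\zeta/c_0$ with probability at most $C\zeta$.

Suppose instead that $28\zeta/c_0<|a'|\le\tau$ and that the following step gives $|a''|\le\zeta$. Then (2.7) and (2.9) imply $c_0|a'|/2\le y'^2\le17|a'|$. Since $a'=\gamma'y'$, this requires

$$|a'|\ge c\gamma'^2,\qquad |y'|\le C|\gamma'| .$$

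It also requires $|\gamma'|\ge c|y|$. This follows from $y=y'-w'\gamma'$ if there was no restart, and from (2.8) otherwise. The density of $\gamma'=X/y$ is at most $C|y|$. The probability of this two-step event is thus at most

$$C\zeta\,|y|\int_{c|y|}^\infty u^{-2}\,du\le C\zeta .$$

The event $s\ge\nu+i$ requires at least $i-2$ further errors to be nonnegative. Finally, sum over the step that leads to $\nu$. The expected number of candidates, in this cycle and the preceding one, is bounded. □

**Lemma 2.6.** *A block contains a deep cycle with probability at most $CM\rho$.*

*Proof.* Fix one cycle. It has more than $S\sqrt{2/Q}$ steps with probability at most $C\rho$. If it is shorter and deep, then $h_m>H$, and $\ln H\ge S^2-CS$.

The factors in (2.5) with index below $\nu$ are bounded, so $\nu$ must exist. Put $i=m-\nu+1$. By (2.5) and Lemma 2.5(i),

$$Z\le\max\{\sqrt\eta,\ e^{-S_1^2/(2i)}\},\qquad S_1^2=S^2-CS .$$

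By Lemma 2.5(ii), the probability of this event is at most

$$C\sqrt\eta+C\sum_{i\ge1}e^{-Qi-S_1^2/(2i)}
=C\sqrt\eta+Ce^{-\sqrt{2Q}S_1}\sum_{i\ge1}e^{-Q(i-i_*)^2/i},$$

where $i_*=S_1/\sqrt{2Q}$. The last sum is $O(\sqrt S)$, and $S_1=S-O(1)$. This gives $C\rho$ for each of the at most $M+1$ cycles. □

The following lemma gives the reverse estimate. The parameter $\omega$ will be needed in Section 3.

**Lemma 2.7.** *Fix $\omega\in(0,1]$. Suppose that a block starts with $|\gamma|\le\Gamma\|\bar g\|$ and $\bar g^T\bar A\bar g\le\omega\|\bar g\|^2/\Gamma$. If $\Gamma\ge\Gamma_0(\omega)$, then with probability at least $cM\rho$ one of its cycles has a step $j$ with*

$$t_j\ge\tfrac12,\qquad v_j^TAv_j\le C\omega/\Gamma,\qquad |v_j^{(i)}|\ge\tfrac12|g_0^{(i)}|\quad(i<n). \tag{2.10}$$

*The constants $c$ and $C$ do not depend on $\omega$.*

*Proof.* We first show that many cycles start with $|\gamma|$ comparable to $\|\bar g\|$. Let $L_r=\ln^+(|\gamma|/\|\bar g\|)$ at the start of cycle $r$. By Lemmas 2.5 and 2.6, with probability $1-o(1)$ all cycles of the block are calm and have $Z>2\sqrt\eta$.

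Consider such a cycle. If $t_{s-1}\le\tau$, then (2.7) gives $L_{r+1}\le(L_r-c)^+$. Otherwise some $w_j$ exceeds $\tau/s$, so $\gamma_j^2\le2s/\tau$. In that case (2.5) and Lemma 2.5(i) give

$$L_{r+1}\le\xi_r:=Cs\,(1+\ln^+(1/Z))\,\mathbf 1_{\{Z>2\sqrt\eta\}} .$$

Lemma 2.5(ii) and the Cauchy–Schwarz inequality give $E\xi_r^2\le C$. On the event above, for $L_*\ge1$, the number of $r\le M$ with $L_r>L_*$ is at most

$$C(1+L_1)+C\sum_{r\le M}\xi_r\mathbf 1_{\{\xi_r>L_*\}} .$$

Its expectation is at most $CS^2+CM/L_*$. Small values of $|\gamma|/\|\bar g\|$ are controlled by (2.8). Hence there is a constant $R$ such that the expected number of cycles of the block that start with $1/R\le|\gamma_0|\le R$ is at least $M/2$.

A cycle satisfying (2.10) is deep and ends the block. It therefore suffices to prove (2.10) with probability at least $c\rho$ from each such start.

Let $z$ be an integer with $|z-z_*|\le\sqrt S$, where $z_*=S\sqrt{Q/2}$, and put $\zeta=e^{-z}$. Suppose that $l_0\in(\zeta/e,\zeta]$ and that the subsequent errors are nonnegative. Step $0$ is calm, with $y_0^2=a_0t_0$ and $X_0=l_0-t_0+O(\eta)$. Thus $N=O(\zeta)$, and (2.3) gives

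$$|y_1|+|a_1|\le C\zeta .$$

In particular $t_1=1+o(1)$, and $\bar v_1=(1+o(1))\bar g_0$ coordinatewise.

Let $D$ be a large constant, and let $J\ge1$ be the first index with $y_J^2\le D\omega/\Gamma$. We claim that for $1\le j<J$,

$$|a_{j+1}|\le C\zeta+\frac{6\omega}{\Gamma y_j^2},\qquad 
|y_{j+1}|\le C\zeta|y_j|+\frac{C\omega}{\Gamma|y_j|}\le\frac{|y_j|}2, \tag{2.11}$$

and that each coordinate of $\bar v_{j+1}$ is between $0.9$ and $1.1$ times that of $\bar g_0$.

Assume this for the earlier indices. For $1\le k\le j$ we have $b_k\le2\omega/(\Gamma y_k^2)$, and these bounds sum to at most $3\omega/(\Gamma y_j^2)\le3/D$. For large $D$, it follows that $|X_k|\ge c_0$ and $w_{k+1}\le Cy_k^2$. By (2.2), each coordinate of $\bar g$ changes over these steps by at most $4/(D\omega)$ times its initial modulus. Hence $\sum_k w_{k+1}\|\bar g_{k+1}\|^2$ and the relative changes in the coordinates of $\bar v$ are $O_\omega(\zeta^2)=o(\zeta)$. Now (2.3) gives (2.11), with $C$ independent of $D$ and $\omega$. This proves the claim.

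If the second term in the bound for $|y_{j+1}|$ is the larger one, then $y_{j+1}^2\le4C^2\omega/(D\Gamma)$. For $D\ge2C$ this means $J=j+1$. Consequently $|y_j|\le(C\zeta)^j$ for $1\le j<J$, and

$$J\le\frac{S^2}{2z}+C .$$

Step $J$ satisfies (2.10). The required errors occur with probability at least

$$c\exp\Big(-z-\frac{QS^2}{2z}\Big)=c\exp\Big(-\sqrt{2Q}S-\frac{(z-z_*)^2}{z}\Big)\ge ce^{-\sqrt{2Q}S}.$$

There are at least $\sqrt S$ choices of $z$, and they give disjoint events. □

We also need to know how a deep cycle ends. Call a block *regular* if each of its cycles has at most $S^2$ steps and its deep cycle, if there is one, satisfies

$$t_m>\tau,\qquad |\gamma_j|\ge\Gamma^{0.1},\qquad\|\bar g_j\|\le\Gamma^{0.01}\qquad(m<j\le s). \tag{2.12}$$

A regular block ends with $a>\tau$, so another block can begin there.

**Lemma 2.8.** *If $K\le\Gamma^{0.01}$, a block is regular with probability at least $1-\Gamma^{-c}$.*

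*Proof.* A cycle has more than $S^2$ steps with probability at most $C\Gamma^{-Q}$. The case $m=0$ requires $a_0<1/H$, which has probability at most $C/H$ by (2.8). We exclude these events.

If $t_m\le\tau$, then (2.7) and (2.5) give $h_m\le8(m+1)<H$, a contradiction. Hence $t_m>\tau$, and $\|g_i\|^2\le CS^2$ for some $i\le m$. Since $f$ decreases, for $j>m$ we have

$$\|\bar g_j\|^2\le2f_j/\Gamma\le K\|g_i\|^2\le\Gamma^{0.02}.$$

It remains to bound $\gamma_j$. At a calm step put $u=t/y^2\in[1/2,2H]$. By (2.3) and (2.6),

$$t'/y'^2\le CS^8u/N(\theta)^2 . \tag{2.13}$$

The polynomial $N$ is quadratic, with $N(0)\ge a^2+y^2/2$. Its leading coefficient is

$$\frac{y^2\|\bar A\bar v\|^2}{(v^TAv)^2}-b(1-b)\le-(1-\Gamma^{-1})\,b(1-b).$$

Let $\|N\|$ be the largest modulus of its coefficients. If $t\le1/2$, then $\|N\|\ge a^2\ge c$. If $t>1/2$, then $y^2\ge c/u$ and $b\ge cu/(K\Gamma)$. In that case

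$$\|N\|^2\ge c\,(y^2)^{1/2}b^{3/2}\ge cu(K\Gamma)^{-3/2}.$$

For a quadratic, the set of $\theta\in[0,2]$ with $|N(\theta)|\le r\|N\|$ has length at most $C\sqrt r$. Take $r=\Gamma^{-0.01}$ and sum over the $O(MS^2)$ calm steps. Except with probability $\Gamma^{-c}$, (2.13) then gives

$$H<t_m/y_m^2\le\Gamma^{1.6}.$$

Thus $\Gamma^{-0.81}\le|y_m|\le\Gamma^{-0.49}$. As a function of $l_m$, the coordinate $\gamma_{m+1}$ is affine, with slope of modulus

$$\frac{|y_m|}{v_m^TAv_m}\ge\frac{|y_m|}{y_m^2+CS^4/\Gamma}\ge\Gamma^{0.18}.$$

Hence $|\gamma_{m+1}|\ge\Gamma^{0.14}$ except with probability $C\Gamma^{-0.04}$. By Lemma 2.4, $|\gamma|$ loses a further factor $\Gamma^{0.04}$ within the cycle with probability at most $\Gamma^{-c}$. □

We can now prove the main result.

**Theorem 2.9.** *Suppose that Assumption 2.1 holds. There are positive constants $c,C,\Gamma_0$, depending only on $\delta$, $\sigma$ and the error density, such that Algorithm 2.2 has the following properties for $\Gamma\ge\Gamma_0$ and $0<\varepsilon\le1/2$.*

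(i) *For every starting point,*

$$E\,T(\varepsilon)\le CK\,\Phi(\Gamma)\ln(1/\varepsilon).$$

(ii) *If $K\le\Gamma^{0.01}$, $\ln(1/\varepsilon)\le\Gamma^c$, and $|\gamma|=\|\bar g\|$ at the starting point, then*

$$P\big(T(\varepsilon)\ge c\,\Phi(\Gamma)\ln(1/\varepsilon)\big)\ge\tfrac12 .$$

*Proof.* (i) Call a step successful if $f'\le(1-c/K)f$. Consider the start of any cycle, where $a_0=\gamma^2/\|g\|^2$ and $2f\le K\Gamma\|\bar g\|^2+\gamma^2$.

If $\|g\|^2\ge\Gamma\|\bar g\|^2$ or $a_0\le1/\Gamma$, then (2.2) shows that the first step is successful.

If $a_0>\tau$ and $\|g\|^2<\Gamma\|\bar g\|^2$, apply Lemma 2.7 with $\omega=1$. Here $f\le K\Gamma\|\bar g\|^2$, and $\|\bar g\|$ changes by a factor $1+o(1)$ before the deep cycle. By (2.2), a step satisfying (2.10) is successful.

Finally, let $1/\Gamma<a_0\le\tau$. Then $1/(2a_0)\le h_0\le1/a_0$. With probability $1-q$ the first step causes a restart, and it then gives $|\gamma'|\ge2\|g\|$ and $\|\bar g'\|\le\|\bar g\|$. The next cycle falls under one of the preceding cases.

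Thus, whatever the past, the next $M+2$ cycles contain a successful step with probability at least $cM\rho$. At most $CK\ln(1/\varepsilon)$ successes are needed. Since the mean cycle length is $1/(1-q)$, Wald's identity gives (i).

(ii) Run $B=\lfloor c_1\ln(1/\varepsilon)/(M\rho)\rfloor$ consecutive blocks, stopping after any irregular one. By Lemma 2.8 and the restriction on $\varepsilon$, all are regular with probability $1-o(1)$. By Lemma 2.6 and Markov's inequality, at least half have no deep cycle with probability $1-o(1)$. They then contain at least $BM/2$ steps.

Consider the sum of $\ln^+(\bar f/\bar f')$ over one block. Calm steps contribute at most $CM\eta$. By Lemmas 2.4 and 2.6, the other steps contribute at most $CM\rho$ in expectation. For small $c_1$, the sum over all blocks is therefore less than $\frac12\ln(1/\varepsilon)$ with probability at least $3/4$.

Initially $f\le(1+1/\Gamma)\bar f$. On these events, every iterate in the blocks satisfies

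$$f\ge\bar f\ge\frac{\sqrt\varepsilon}{1+1/\Gamma}f(x_1)>\varepsilon f(x_1). \qquad\square$$

**Remark 2.10.** For bounded $K$ and the stated range of $\varepsilon$, the worst-case expected number of iterations has exact order $\Phi(\kappa)\ln(1/\varepsilon)$, with constants independent of $n$. This applies in particular when $n=2$, since then $K=1$. The function $\Phi$ grows more slowly than every power of $\kappa$ and faster than every power of $\ln\kappa$.

## 3. Examples with Polynomial Lower Bounds

In this section we show that the subpolynomial bound depends on both the spectrum and the spectral parameter. The exponents obtained are small, and we do not determine their best values.

The first example has three separated eigenvalues. The middle coordinate limits the step length unless it becomes very small, and deep cycles prevent it from doing so.

**Theorem 3.1.** *Suppose that Assumption 2.1(ii) holds. Let $A=\operatorname{diag}(\Gamma^{-1.01},\Gamma^{-1},1)$, and let the initial gradient be $(1,1,1)^T$. There is $c>0$ such that, for all large $\Gamma$, Algorithm 2.2 satisfies*

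$$P\big(T(1/2)\ge\kappa^c\big)\ge1-\kappa^{-c}.$$

*Proof.* Run consecutive blocks. Stop after an irregular block, or at a block boundary where the unnormalized gradient violates

$$0.9\le g^{(1)}\le1,\qquad |g^{(2)}|\ge\Gamma^{-0.001}. \tag{3.1}$$

We first control $g^{(1)}$. Consider a regular block that starts in (3.1). In the normalization of its deep cycle, $|g_0^{(2)}|\ge\Gamma^{-0.001}/2$. For $m\le j<s$, the formula $v_j=\sum_{i\le j} w_ig_i$ and (2.12) give $t_j\le CS^2$ and

$$|v_j^{(2)}|\ge\tfrac13\tau\Gamma^{-0.001}-2S^2\Gamma^{-0.19}\ge c\Gamma^{-0.001}.$$

Hence $h_j\le CS^2\Gamma^{1.002}$. This bound also holds at calm steps. By (2.4), throughout the block $g^{(1)}$ stays between $1-\Gamma^{-0.007}$ and $1$ times its starting value.

We next control $V=|g^{(2)}|^{-p}$, where $p>0$ is small and the gradient is unnormalized. The calm steps of a block multiply $V$ by at most $1+CM\eta$. Let $\Xi$ be the factor contributed by the remaining steps. Lemmas 2.4 and 2.6 give

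$$E\max\{\Xi,1\}\le1+C_1pM\rho . \tag{3.2}$$

Suppose that the block starts with $|g^{(2)}|\le\sqrt\omega/2$. Since $\gamma^2\le2f(x_1)$, both hypotheses of Lemma 2.7 hold. At the first step satisfying (2.10), the next value of $g^{(2)}$ is affine in $l$, with slope of modulus at least $c|g_0^{(2)}|/\omega$. With conditional probability at least $(1-q)/2$, this step ends the cycle with $|g^{(2)}|\ge c_2|g_0^{(2)}|/\omega$. Therefore

$$P\big(\Xi\le(\omega/c_2)^p\big)\ge c_3M\rho , \tag{3.3}$$

where $c_2$ and $c_3$ do not depend on $\omega$ or $p$.

Fix $p$ so that $C_1p\le c_3/4$. Then fix $\omega$ so that $(\omega/c_2)^p\le1/2$. By (3.2) and (3.3), $E\Xi\le1-c_3M\rho/4$. Since $\eta=o(\rho)$, the expectation of $V$ does not increase over this block.

If instead the block starts with $|g^{(2)}|>\sqrt\omega/2$, then $V$ starts below a constant. In both cases, the values at successive block boundaries satisfy

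$$E(V_{r+1}\mid\text{past})\le V_r+C .$$

Apply the maximal inequality to the nonnegative supermartingale $V_r+C(B-r)$, $0\le r\le B$, with $V_r$ frozen once we stop. The second condition in (3.1) fails within $B$ blocks with probability at most $CB\Gamma^{-0.001p}$. By Lemma 2.8, an irregular block occurs with probability at most $B\Gamma^{-c}$.

Take $B$ to be a sufficiently small power of $\Gamma$. Outside these events, $g^{(1)}\ge0.9$ for at least $B$ steps. Since $f(x_1)=(1+o(1))/(2\lambda_1)$, the objective has not been halved. □

The second example keeps the restart test and the parameter $\beta$ of (1.4), but damps the spectral correction:

$$d'=-(1-\mu l)g'+\beta d,\qquad 0\le\mu<1 . \tag{3.4}$$

The case $\mu=0$ is the CD method with the same restarts. The excluded value $\mu=1$ is the SCD method.

**Theorem 3.2.** *Suppose that Assumption 2.1(ii) holds, and use (3.4) in Algorithm 2.2 with a fixed $\mu\in[0,1)$. Let $A=\operatorname{diag}(1/\kappa,1)$, and let the initial gradient be $(1,1)^T$. There is $c>0$, which may also depend on $\mu$, such that for all large $\kappa$,*

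$$P\big(T(1/2)\ge\kappa^c\big)\ge1-\kappa^{-c}.$$

*Proof.* We do not renormalize between cycles. Put $\vartheta=1-\mu l$. A step without restart now gives

$$v'=\frac{v+\vartheta g'/\|g'\|^2}{\vartheta+l},\qquad 1\le\vartheta+l\le2 .$$

Thus $v$ is still a positive combination of the gradients of its cycle. Let $t$ be the sum of the coefficients. Then (2.2) and (2.4) remain valid.

Put $U=1+t/y^2$. Follow at most $\kappa^{1/4}$ steps, and stop if $U>\kappa^{1/4}$ or if a cycle exceeds $c_1\ln\kappa$ steps. Until then, (2.4) gives $0.9\le\bar g\le1$. At step $j$ of a cycle we have $t,|y|\le C^{j+1}$, which is at most $\kappa^{0.01}$ if $c_1$ is small. Hence $b=o(1)$, and $X$ has a bounded conditional density.

After a restart, $U'=2+Gy^2/X^2$. This is at most $\kappa^{0.05}$ except with probability $C\kappa^{-0.01}$. Without a restart,

$$U'\le C(1+X^{-2})\big(1+(y/y')^2\big)U,$$

where

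$$(\vartheta+l)\frac{y'}y=1+\frac{\vartheta X}{X^2+Gy^2}=\frac{Gy^2+X\big(a+\theta b+(1-\mu)l\big)}{X^2+Gy^2}.$$

If the denominator is at least $16$, this expression is at least $1/2$. In all cases the numerator is a quadratic in $l$, with leading coefficient at least $(1-b)(1-\mu-b)\ge(1-\mu)/2$. Therefore

$$P(l\ge0,\ |y'/y|\le r\mid\text{past})\le C\sqrt r .$$

It follows that $\mathbf 1_{\{l\ge0\}}\ln^+(U'/U)$ has a conditional exponential tail. By Lemma 2.4, a cycle raises $U$ from $\kappa^{0.05}$ to above $\kappa^{1/4}$ with probability at most $\kappa^{-c}$. The probability that it exceeds $c_1\ln\kappa$ steps has a bound of the same form. A union bound over a sufficiently small power of $\kappa$ cycles shows that $\bar g\ge0.9$ throughout them with the stated probability. As before, the objective has not been halved. □
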